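# A threshold for the path-following property of BFGS primal-dual methods for nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armand and Benoist proved that a primal-dual method taking one Newton step per barrier parameter $\mu_k$ asymptotically follows the central trajectory, and asked about quasi-Newton versions. We determine how far this property extends to the BFGS update. We work near a nondegenerate solution at which some bound is active and the Hessian of the Lagrangian is positive definite. The threshold is the divergence of $\sum\sigma_k$, where $\sigma_k=\mu_{k+1}/\mu_k$. Suppose that $\sigma_k$ is nonincreasing and at least of order $1/k$ (for affine constraints, subexponential decay is allowed). Then the squared relative distances of the primal iterates to the trajectory, truncated at one, are summable with weights $\sigma_k$. Conversely, suppose that $\sum\sigma_k$ and $\sum\mu_{k-1}/\sigma_k$ converge. Then, on every such problem whose active constraints have a nonzero tangent space, some starting data arbitrarily close to the solution and its Hessian produce iterates that converge along a wrong tangent. For $\mu_k=\mu_0\gamma^k/(k!)^a$ the transition occurs exactly at $a=1$.

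**Key words.** constrained optimization, interior point methods, primal-dual methods, BFGS update, central trajectory

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be smooth, and consider the problem
$$\min f(x)\quad\text{subject to}\quad c(x)=0,\quad x\ge0 .$$
Write $w=(x,y,z)$, $v=(x,z)$ and $\ell(w)=f(x)+y^\top c(x)-z^\top x$. With $X=\operatorname{diag}(x)$ and $Z=\operatorname{diag}(z)$, set
$$F(w)=\begin{pmatrix}\nabla_x\ell(w)\\ c(x)\\ Xz\end{pmatrix},\qquad J(w,B)=\begin{pmatrix}B&\nabla c(x)&-I\\ \nabla c(x)^\top&0&0\\ Z&0&X\end{pmatrix}.$$
Let $\tilde e$ have zeros in its first two blocks and ones in the third. Near a nondegenerate solution $w^*$, the equation $F(w)=\mu\tilde e$ defines the *central trajectory* $w(\mu)$.

We study the following method, driven by a prescribed sequence $\mu_k\downarrow0$. Given $w_k$ with $v_k>0$ and a symmetric matrix $B_k$, solve
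$$J(w_k,B_k)(w_k^+-w_k)+F(w_k)=\mu_{k+1}\tilde e .\tag{1.1}$$
Apply the *fraction to the boundary* rule
$$\alpha_k=\max\{\alpha\in(0,1]: v_k+\alpha(v_k^+-v_k)\ge(1-\tau_k)v_k\},\qquad w_{k+1}=w_k+\alpha_k(w_k^+-w_k).\tag{1.2}$$
Then put $s_k=x_{k+1}-x_k$, $r_k=\nabla_x\ell(w_{k+1})-\nabla_x\ell(x_k,y_{k+1},z_{k+1})$ and
$$B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}+\frac{r_kr_k^\top}{r_k^\top s_k},\tag{1.3}$$
with $B_{k+1}=B_k$ if $s_k=0$.

When $B_k$ is the exact Hessian, Armand and Benoist [1] proved that
$$w_k=w(\mu_k)+o(\mu_k)\tag{1.4}$$
if $\mu_{k+1}=\gamma\mu_k$, or if $\mu_{k+1}=\beta\mu_k^\theta$ with $1<\theta<2$. They proposed the extension to quasi-Newton matrices as an open direction.

We show that for BFGS this extension stops at factorial decay, far below any order $\theta>1$. Assume that some bound is active, that the active constraints have a nonzero tangent space, and that the Hessian of the Lagrangian is positive definite. Take $\mu_k=\mu_0\gamma^k/(k!)^a$.

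- If $a=0$, then (1.4) holds for all nearby starting data.
- If $0<a\le1$, then for all nearby starting data the primal part of (1.4) holds outside a set of indices of density zero.
- If $a>1$, there are arbitrarily close starting data for which (1.4) fails along every subsequence, although all steps are unit steps.

The last statement also holds for $\mu_{k+1}=\beta\mu_k^\theta$ with $1<\theta<(1+\sqrt5)/2$.

The journal version [2] of [1] treats general sequences of barrier parameters, and shows that (1.4) can fail when they converge quadratically. Armand, Benoist and Dussault [3] give conditions under which it persists for inexact solutions of the Newton system. Superlinear convergence of quasi-Newton interior methods is studied in [9, 11, 12], where the barrier parameter is tied to the residual, and in [4] for a fixed barrier parameter. For unconstrained problems, the Q-order of BFGS with exact line searches can be arbitrarily close or equal to one [13, 8]. The obstruction found here is of another kind: the primal iterates converge as fast as $\mu_k$, but from the wrong direction. On the positive side, the classical tool is the square summability of the directional Hessian errors [6]. These errors have to be compared with $\mu_{k+1}/\mu_k$, so that tool is insufficient for $a>1/2$. Reaching $a=1$ is the main technical part of the paper.

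Section 2 states the results. Sections 3 and 4 contain preliminary estimates, the convergence of the iterates and the acceptance of the unit step. Section 5 studies an abstract secant recurrence, which is applied in Section 6. The counterexamples are constructed in Section 7.

## 2 Notation, assumptions and main results

Let $w^*$ satisfy $F(w^*)=0$ and $v^*\ge0$, and let $\mathcal A=\{i:x_i^*=0\}$. The following assumptions are in force throughout.

**Assumption 2.1** The functions $f$ and $c$ have Lipschitz continuous second derivatives near $x^*$.

**Assumption 2.2** The gradients at $x^*$ of the equality constraints and of the active bounds are linearly independent.

**Assumption 2.3** The matrix $H:=\nabla^2_{xx}\ell(w^*)$ is positive definite.

**Assumption 2.4** We have $x^*+z^*>0$ and $\mathcal A\ne\emptyset$.

Assumption 2.3 is customary for the unmodified BFGS update. It is stronger than the second order condition of [1], where $\mathcal A$ may also be empty. Define
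$$T=\{u:\nabla c(x^*)^\top u=0,\ u_i=0\text{ for }i\in\mathcal A\},\qquad d=x'(0).$$
Since $d_i=1/z_i^*$ for $i\in\mathcal A$, we have $d\notin T$.

As in [1], we fix $0<\gamma<1$ and $0<\tau<\frac12$ and require
$$0<\sigma_k:=\frac{\mu_{k+1}}{\mu_k}\le\gamma,\qquad 1-\tau\sigma_k\le\tau_k<1 .\tag{2.1}$$

Besides the Euclidean norm $\|\cdot\|$, we use on $\mathbb R^n$ the scalar product $u\cdot u'=u^\top Hu'$ and its norm $|\cdot|$. Projectors and adjoints refer to this product, and operators carry the corresponding Frobenius norm. We denote by $\Pi$ the orthogonal projector onto $T$, by $P(u)$ the one onto $u^\perp$, and by $u\otimes u'$ the map $p\mapsto(u'\cdot p)u$. The Hessian error is the self-adjoint operator
$$E_k=H^{-1}B_k-I .$$
The constants $C>0$ and $\rho\in(0,1)$ may change from line to line.

**Theorem 2.5** *There exist $\delta^*,\mu^*>0$ with the following property. Assume (2.1), $\mu_0<\mu^*$, $v_0>0$, $B_0=B_0^\top$ and $\|w_0-w^*\|+\|B_0-H\|<\delta^*$. Then the method (1.1)–(1.3) is well defined and $w_k\to w^*$. Moreover:*

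*(i) If $\inf\sigma_k>0$, then $\alpha_k=1$ for large $k$ and (1.4) holds.*

*(ii) Suppose that $\{\sigma_k\}$ is nonincreasing, and that either $\inf_{k\ge1}k\sigma_k>0$, or $c$ is affine and $\sigma_k^{1/k}\to1$. Then $\alpha_k=1$ for large $k$ and*
$$\sum_k\sigma_k\min\Big\{1,\frac{\|x_k-x(\mu_k)\|^2}{\mu_k^2}\Big\}<\infty .\tag{2.2}$$
*In particular, if also $\sum\sigma_k=\infty$, then $\liminf\|x_k-x(\mu_k)\|/\mu_k=0$.*

**Theorem 2.6** *Assume (2.1), $\sum\sigma_k<\infty$ and $\sum\mu_{k-1}/\sigma_k<\infty$. Let $q\in T$ and $\delta>0$. For every sufficiently large $K$ there exist $w_K$ and a symmetric $B_K$, with $v_K>0$ and $\|w_K-w^*\|+\|B_K-H\|<\delta$, such that the method started at index $K$ takes only unit steps, converges to $w^*$, and satisfies*
$$x_k=x(\mu_k)+\mu_kq+o(\mu_k).$$

Starting at index $K$ amounts to making the first barrier parameter small. When $T\ne\{0\}$, Theorem 2.6 therefore excludes any choice of $\delta^*$ and $\mu^*$ that would guarantee path following for the tails of such a sequence.

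For $\mu_k=\mu_0\gamma^k/(k!)^a$ we have $\sigma_k=\gamma(k+1)^{-a}$, and Theorem 2.6 applies if $a>1$. If $0<a\le1$, then (2.2) and Kronecker's lemma show that the Cesàro means of the minima in (2.2) tend to zero. Hence $x_k=x(\mu_k)+o(\mu_k)$ along a set of density one. For $\mu_{k+1}=\beta\mu_k^\theta$, the quotient $\mu_{k-1}/\sigma_k$ is a constant multiple of $\mu_{k-1}^{1+\theta-\theta^2}$. Thus Theorem 2.6 applies if $1<\theta<(1+\sqrt5)/2$.

## 3 Preliminary results

The first lemma is classical [7].

**Lemma 3.1** *The matrices $J(w,B)$ have uniformly bounded inverses near $(w^*,H)$, and $F$ has a Lipschitz continuous local inverse at $w^*$. Moreover, $w(\mu)=w^*+\mu w'(0)+O(\mu^2)$, where $F'(w^*)w'(0)=\tilde e$.*

For a given $i\in\{1,\dots,n\}$, let $\xi$ denote the one of $x_i,z_i$ that vanishes at $w^*$, and let $\zeta$ denote the other. Statements about $\xi$ and $\zeta$ are meant for every $i$. We have $\zeta^*>0$ and $\xi'(0)=1/\zeta^*$. The last block of (1.1) reads
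$$\xi_k^+=\frac{\mu_{k+1}-\xi_k(\zeta_k^+-\zeta_k)}{\zeta_k}.\tag{3.1}$$
Since $\nabla_x\ell$ is affine in $(y,z)$, the other two blocks give, when $\alpha_k=1$,
$$\nabla_x\ell(w_{k+1})=r_k-B_ks_k,\qquad c(x_{k+1})=O(\|s_k\|^2).\tag{3.2}$$
The operator $\Pi H^{-1}$ annihilates the gradients of the active constraints. Hence Taylor's formula gives
$$J(w,B)(w-w^*)-F(w)=\big((B-H)(x-x^*),0,0\big)+O(\|w-w^*\|^2),\tag{3.3}$$
$$\Pi H^{-1}\nabla_x\ell(w)=\Pi(x-x^*)-\Pi H^{-1}z+O(\|w-w^*\|\,\|x-x^*\|).\tag{3.4}$$
The vector $\Pi H^{-1}z$ depends only on the $z_i$ with $i\notin\mathcal A$. Also, $\Pi d=\Pi H^{-1}z'(0)$.

Put $\omega_k=\|w_k-w^*\|+\|w_{k+1}-w^*\|$ and $\eta_k=|E_ks_k|/|s_k|$, with $\eta_k=0$ if $s_k=0$. The next lemma is a form of the bounded deterioration property [5, 6].

**Lemma 3.2** *Let $\omega_k$ and $\|E_k\|$ be small and let $s_k\neq0$. Then $r_k=Hs_k+O(\omega_k|s_k|)$ and (1.3) is well defined. With $u=s_k/|s_k|$, $P=P(u)$ and $h=E_ku$,*
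$$E_{k+1}=PE_kP-\frac{Ph\otimes Ph}{1+u\cdot h}+O(\omega_k),\tag{3.5}$$
$$\|E_{k+1}\|^2\le\|E_k\|^2-\tfrac12\eta_k^2+C\omega_k .\tag{3.6}$$

*Proof.* The estimate of $r_k$ follows from Assumption 2.1. It turns (1.3) into
$$E_{k+1}=E_k-\frac{(u+h)\otimes(u+h)}{1+u\cdot h}+u\otimes u+O(\omega_k).$$
Substituting $u+h=(1+u\cdot h)u+Ph$ gives (3.5). We have $\|PE_kP\|^2\le\|E_k\|^2-|h|^2$. The second term of (3.5) changes this squared norm by $O(\|E_k\||h|^2)$, which gives (3.6). □

## 4 Convergence of $\{w_k\}$ and acceptance of the unit step

**Lemma 4.1** *If $\delta^*$ and $\mu^*$ are small enough, the method is well defined, $\{E_k\}$ is bounded, $\|w_k-w^*\|=O(\rho^k)$ and $\sum\eta_k^2<\infty$.*

*Proof.* Fix a small $\varepsilon>0$. Suppose that $\mu_0$, $\|w_j-w^*\|$ and $\|E_j\|$ are at most $\varepsilon$ for $j\le k$. For these $j$, (3.3) gives
$$\|w_j^+-w^*\|\le\tfrac12\|w_j-w^*\|+C\mu_{j+1},$$
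and (3.1) gives $v_j^+\ge-v_j$. As $\tau_j\ge\frac12$, we obtain $\alpha_j\ge\frac14$. Therefore
$$\|w_{j+1}-w^*\|\le\tfrac78\|w_j-w^*\|+C\mu_0\gamma^{j+1}.$$
It follows that $\|w_j-w^*\|\le C(\delta^*+\mu^*)\rho^j$ for $j\le k+1$. By (3.6), $\|E_{k+1}\|^2\le C(\delta^*+\mu^*)$. This closes the induction when $\delta^*$ and $\mu^*$ are small. Summing (3.6) proves the last assertion. □

Until the end of Section 6 we consider a sequence as in Lemma 4.1. The next proof adapts the step length argument of [1, Section 7].

**Lemma 4.2** *If $\sigma_k^{1/k}\to1$, then for large $k$ we have $\alpha_k=1$ and*
$$\xi_k=\mu_k\big(1/\zeta^*+O(\rho^k)\big),\tag{4.1}$$
$$\|w_{k+1}-w(\mu_{k+1})\|\le C(\eta_k+\rho^k)(\|w_k-w^*\|+\mu_k).\tag{4.2}$$

*Proof.* Division by $\sigma_k$ preserves geometric decay. With $\pi_k=\zeta^*\xi_k/\mu_k$, formula (3.1) therefore gives
$$\zeta^*\xi_k^+/\mu_{k+1}=1+O(\rho^k)(1+\pi_k).\tag{4.3}$$
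It also gives $v_k^+\ge-C\rho^kv_k$. Thus $\alpha_k\ge\tau_k/(1+C\rho^k)$, and so $1-\alpha_k\le(\tau+o(1))\sigma_k$. Consequently
$$\pi_{k+1}\le(\tau+o(1))\pi_k+1+o(1),$$
and $\limsup\pi_k\le1/(1-\tau)<1/\tau$. By (4.3), $\xi_k^+\ge\tau\sigma_k\xi_k$ for large $k$. Since $\zeta_k^+/\zeta_k\to1$, the unit step is accepted, and (4.3) yields (4.1).

For a unit step,
$$F(w_{k+1})-\mu_{k+1}\tilde e=\big((H-B_k)s_k,0,0\big)+O(\omega_k^2).$$
Since $\omega_k\le C(\|w_k-w^*\|+\mu_k)$, Lemma 3.1 gives (4.2). □

*Proof of the convergence assertion and of part (i) of Theorem 2.5.* Convergence follows from Lemma 4.1. If $\inf\sigma_k>0$, then Lemma 4.2 applies. The numbers $t_k=\|w_k-w(\mu_k)\|/\mu_k$ satisfy $t_{k+1}\le o(1)(1+t_k)$ by (4.2). Hence they tend to zero. □

**Lemma 4.3** *Under the assumptions of Theorem 2.5(ii), $c(x_k)=O(\rho^k\mu_k)$.*

*Proof.* Lemma 4.2 applies in both cases of (ii). If $c$ is affine, then $c(x_k)=0$ after a unit step.

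Suppose now that $\inf k\sigma_k>0$, and let $\bar\omega_k=\|w_k-w^*\|+\mu_k$. By (3.2), it suffices to prove $\bar\omega_k^2/\mu_k=O(\rho^k)$. This follows from part (i) if $\inf\sigma_k>0$. Otherwise $\sigma_k\to0$. By (4.2), $\bar\omega_{k+1}\le C(\sigma_k+\eta_k+\rho^k)\bar\omega_k$, so that
$$\frac{\bar\omega_{k+1}^2}{\mu_{k+1}}\le C\big(\sigma_k+k(\eta_k+\rho^k)^2\big)\frac{\bar\omega_k^2}{\mu_k}.$$
By Kronecker's lemma, the Cesàro means of the factors on the right tend to zero. The arithmetic-geometric mean inequality concludes the proof. □

## 5 Technical lemmas

This section and Appendix A are independent of the optimization problem. Let $T$ be a hyperplane of a Euclidean space, $\Pi$ the orthogonal projector onto $T$, and $d\notin T$. Let $\{\sigma_k\}$ be positive and nonincreasing. Given $q_k\in T$ and self-adjoint operators $E_k$, put
$$p_k=d+q_k,\qquad u_k=\frac{p_k}{|p_k|},\qquad h_k=E_ku_k,\qquad g_k=\sigma_k\frac{|p_{k+1}|}{|p_k|}.$$

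**Proposition 5.1** *Suppose that $\{g_k\}$ is bounded and that, for a summable sequence $b_k\ge0$,*
$$E_{k+1}=P(u_k)E_kP(u_k)+O(b_k),\tag{5.1}$$
$$\Pi h_k=g_k\Big(\frac{q_{k+1}}{|p_{k+1}|}+\Pi h_{k+1}\Big)+O(b_k).\tag{5.2}$$
*Then $\sum\sigma_k\min\{1,|q_k|^2\}<\infty$.*

The idea is that the bounded quantity $d\cdot E_kd$ increases by about $\sigma_k|q_k|^2$ as long as $p_k$ is bounded and makes an acute angle with $d$. Most of the work is to show that the other iterations have finite total weight.

We may assume $T\neq\{0\}$. After scaling $d$ and the $q_k$ by a common factor, we have
$$d=\nu+\kappa t,\qquad \nu\perp T,\quad t\in T,\quad|\nu|=|t|=1,\quad\kappa\ge0 .$$
Let $G$ be the orthogonal projector onto $\{\nu,t\}^\perp$. We shall enlarge $\{b_k\}$ finitely many times, always keeping it summable.

Trace potentials are a standard tool for quasi-Newton updates (see [10]). We apply one to a majorant of $\pm E_k$.

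**Lemma 5.2** *The sequence $\{E_k\}$ is bounded, and the sequences $|h_k|^2$, $|h_k\cdot u_k|$ and $|h_k\cdot u_{k+1}|$ are summable.*

*Proof.* Let $A_0=\|E_0\|I$ and $A_{k+1}=P(u_k)A_kP(u_k)+Cb_kI$, where $C$ is the constant in (5.1). By induction, $A_k\pm E_k$ are positive semidefinite. With $|p|_k=(p\cdot A_kp)^{1/2}$, polarization gives $|p\cdot E_kp'|\le|p|_k|p'|_k$. Moreover,
$$\operatorname{tr}A_{k+1}=\operatorname{tr}A_k-|u_k|_k^2+O(b_k).$$
Thus $\{A_k\}$ is bounded and $\sum|u_k|_k^2<\infty$. The lemma follows from $|h_k|\le C|u_k|_k$ and
$$|u_{k+1}|_k\le|P(u_k)u_{k+1}|_k+|u_k|_k\le|u_{k+1}|_{k+1}+|u_k|_k .\qquad\square$$

We include these three sequences, at the indices $k$ and $k+1$, in $b_k$. Then (5.1) gives
$$E_{k+1}u_k=O(b_k),\qquad E_{k+1}-E_k=-u_k\otimes h_k-h_k\otimes u_k+O(b_k).\tag{5.3}$$

**Lemma 5.3** *Let $\theta_k=\min\{1,\ |p_{k+1}-p_k|/|p_k|+|h_{k+1}|+|Gu_k|\}$. After enlarging $\{b_k\}$, we have $\sigma_k\theta_k^2\le b_k$ and*
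$$\Pi h_k=\sigma_k\frac{q_k}{|p_k|}+O(\sigma_k\theta_k+b_k),\tag{5.4}$$
$$\Pi h_k=O(\sigma_k+b_k),\qquad\operatorname{tr}(E_{k+1}-E_k)=O(b_k),\qquad\operatorname{tr}G(E_{k+1}-E_k)=O(b_k).\tag{5.5}$$

*Proof.* The four scalar products of $h_k,h_{k+1}$ with $u_k,u_{k+1}$ are $O(b_k)$. Multiplying (5.2) by $p_{k+1}-p_k\in T$ therefore gives
$$\sigma_k\,q_{k+1}\cdot(q_{k+1}-q_k)\le Cb_k|p_k|(|p_k|+|p_{k+1}|).$$
Let $Q_k=|\nu+q_k|\ge1$, which is comparable to $|p_k|$. Let $\lambda_k=Q_{k+1}/Q_k$, and let $\vartheta_k$ be the angle between $\nu+q_k$ and $\nu+q_{k+1}$. Dividing by $Q_kQ_{k+1}$, we obtain
$$\sigma_k(\lambda_k-\cos\vartheta_k)\le Cb_k(1+1/\lambda_k).$$
Set $\psi_k=\lambda_k-\log\lambda_k-\cos\vartheta_k$ if $\lambda_k\ge\frac12$, and $\psi_k=-\log\lambda_k$ otherwise. In both cases
$$0\le\sigma_k\psi_k\le Cb_k-\sigma_k\log\lambda_k .$$
As $\{\sigma_k\}$ is nonincreasing, summation by parts gives $\sum_{k\le K}\sigma_k\log\lambda_k\ge-\sigma_0\log Q_0$. Hence $\sum\sigma_k\psi_k<\infty$.

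If $\lambda_k\notin[\frac12,2]$, then $1+\lambda_k\le C\psi_k$. So $\sigma_k+g_k$ is summable over these indices, and for them we include it in $b_k$. If $\lambda_k\in[\frac12,2]$, then $g_k\le C\sigma_k$ and
$$|p_{k+1}-p_k|^2/Q_k^2=(\lambda_k-1)^2+2\lambda_k(1-\cos\vartheta_k)\le C\min\{1,\psi_k\}.$$
Define $\theta_k'$ like $\theta_k$, but without the term $|Gu_k|$. We have shown that $\sum\sigma_k\theta_k'^2<\infty$ and, by (5.2), that (5.4) holds with $\theta_k'$ in place of $\theta_k$.

Since $Gq_k=Gp_k$, formula (5.3) now gives
$$\operatorname{tr}G(E_{k+1}-E_k)=-2\sigma_k|Gu_k|^2+O(\sigma_k\theta_k'|Gu_k|+b_k).$$
The right side is at most $-\sigma_k|Gu_k|^2+C(\sigma_k\theta_k'^2+b_k)$, and $\{E_k\}$ is bounded. Thus $\sum\sigma_k|Gu_k|^2<\infty$. We can therefore include $\sigma_k\theta_k^2$ in $b_k$, and (5.5) follows. □

From now on $\{b_k\}$ is fixed. Estimate (5.5) does not control $\nu\cdot h_k$. The next lemma controls its cumulative effect.

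**Lemma 5.4** *Let $p\in d+T$ with $|p|\le R$, and let $i\le j$. Then*
$$\|E_j-E_i\|\le C_RL,\qquad L:=|E_ip|+\sum_{i\le k<j}(\sigma_k+b_k),$$
*where $C_R$ does not depend on $i$, $j$ or $p$.*

*Proof.* Let $y_k=\Pi E_kp$ and $Y=\max_{i\le k\le j}|y_k|$. For $i\le k\le j$, put $\Delta=E_k-E_i$. By (5.3) and (5.5), $\Pi\Delta\Pi$ and $\operatorname{tr}\Delta$ are $O(L)$, and hence so is $\nu\cdot\Delta\nu$. Since $p=\nu+\Pi p$, we have $\Pi\Delta\nu=y_k+O(L)$. Therefore
$$\|E_k-E_i\|+|E_kp|\le C(L+Y),$$
and it remains to prove $Y\le CL$.

Let $\gamma_k=h_k\cdot p=\Pi u_k\cdot y_k+(\nu\cdot u_k)(\nu\cdot E_kp)$. By (5.3),
$$y_{k+1}=y_k-\gamma_k\Pi u_k+O(\sigma_k+b_k).$$
Expanding the square gives
$$|y_k-\gamma_k\Pi u_k|^2\le|y_k|^2-\gamma_k^2+2\gamma_k(\nu\cdot u_k)(\nu\cdot E_kp).$$
Now $(\nu\cdot h_k)(\nu\cdot u_k)=h_k\cdot u_k-\Pi h_k\cdot u_k$, so $\gamma_k(\nu\cdot u_k)=O(\sigma_k+b_k)$. It follows that
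$$|y_{k+1}|^2\le|y_k|^2+C(\sigma_k+b_k)(L+Y).$$
Summing yields $Y^2\le L^2+CL(L+Y)$, whence $Y\le CL$. □

Call a set $\mathcal N$ of indices *negligible* if $\sum_{k\in\mathcal N}\sigma_k<\infty$. Put
$$a_k=t\cdot p_k,\qquad a_-=\frac1{4\kappa+4},\qquad a_+=\kappa+1 .$$
Note that $|p_k|^2\le2(1+a_k^2)$ when $\theta_k\le\frac12$.

**Lemma 5.5** *The set $\{k:a_k\notin[-2a_-,2a_+]\}$ is negligible.*

This lemma is proved in Appendix A.

*Proof of Proposition 5.1.* Let $\mathcal K=\{k:\theta_k\le\frac12,\ -2a_-\le a_k\le2a_+\}$. Its complement is negligible by Lemmas 5.3 and 5.5. On $\mathcal K$ the vectors $p_k$ are bounded, and $d\cdot p_k=1+\kappa a_k\ge\frac12$. By (5.4), for $k\in\mathcal K$,
$$d\cdot h_k=p_k\cdot h_k-q_k\cdot\Pi h_k=-\sigma_k\frac{|q_k|^2}{|p_k|}+O(\sigma_k\theta_k|q_k|+b_k).$$
Let $D_k=d\cdot E_kd$. By (5.3) and $\sigma_k\theta_k^2\le b_k$, there is $c_2>0$ such that
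$$D_{k+1}-D_k\ge c_2\sigma_k|q_k|^2-Cb_k\qquad(k\in\mathcal K).$$
If $i<j$ are consecutive elements of $\mathcal K$, then Lemma 5.4 with $p=p_i$ gives
$$|D_j-D_{i+1}|\le C\Big(b_i+\sum_{i<k<j}(\sigma_k+b_k)\Big).$$
These bounds have a finite sum. Since $\{D_k\}$ is bounded, $\sum_{k\in\mathcal K}\sigma_k|q_k|^2<\infty$. □

## 6 Path-following analysis

*Proof of part (ii) of Theorem 2.5.* By Lemma 4.2 we may discard finitely many iterations and assume unit steps. Let
$$e_k=\Pi(x_k-x^*-\mu_kd),\qquad\delta_k=\mu_k-\mu_{k+1}.$$
The distance from a vector $u$ to $T$ is $O(\|\nabla c(x^*)^\top u\|+\|u_{\mathcal A}\|)$, and $\nabla c(x^*)^\top d=0$. Thus (4.1) and Lemma 4.3 give
$$x_k-x^*=\mu_kd+e_k+O(\rho^k)(\mu_k+|e_k|).\tag{6.1}$$
Applying (4.1) to an active bound shows that $\mu_k=O(|s_k|)$.

Apply $\Pi H^{-1}$ to the first equation in (3.2). By (3.4) and (4.1), the left side is $e_{k+1}+O(\rho^k)(\mu_{k+1}+|e_{k+1}|)$. Lemma 3.2 then gives
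$$e_{k+1}=-\Pi E_ks_k+O(\rho^k|s_k|).\tag{6.2}$$
In particular, both $e_{k+1}$ and $e_k=e_{k+1}-\Pi s_k-\delta_k\Pi d$ are $O(|s_k|)$.

Put $q_k=(e_k-e_{k+1})/\delta_k\in T$, and define $p_k,u_k,h_k,g_k$ as in Section 5. Then (6.1) and (6.2) yield
$$s_k=-\delta_kp_k+O(\rho^k|s_k|),\qquad e_{k+1}=\delta_k|p_k|\big(\Pi h_k+O(\rho^k)\big).\tag{6.3}$$
Hence $|h_k|=\eta_k+O(\rho^k)$, and (3.5) gives (5.1) with the summable error $O(\eta_k^2+\rho^k)$.

Next let $\tilde g_k=\delta_{k+1}|p_{k+1}|/(\delta_k|p_k|)$. We have
$$\delta_{k+1}|p_{k+1}|\le\delta_{k+1}|d|+|e_{k+1}|+|e_{k+2}|.$$
The last term is $o(\delta_{k+1}|p_{k+1}|)$ by (6.3). The other two are $O(\delta_k|p_k|)$, because $|p_k|\ge\operatorname{dist}(d,T)>0$. So $\{\tilde g_k\}$ is bounded. Substituting (6.3) into $e_{k+1}=\delta_{k+1}q_{k+1}+e_{k+2}$ gives (5.2), with $\tilde g_k$ in place of $g_k$ and with error $O(\rho^k)$. Furthermore,
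$$\frac{\tilde g_k}{g_k}=\frac{1-\sigma_{k+1}}{1-\sigma_k}=1+O(\sigma_k-\sigma_{k+1}).$$
Thus $\{g_k\}$ is bounded, and (5.2) holds with a summable error.

Finally, compress $E_k$ to the space $T+\mathbb Rd$, in which $T$ is a hyperplane. Since $u_k$ belongs to this space, (5.1) and (5.2) are preserved. Proposition 5.1 gives $\sum\sigma_k\min\{1,|q_k|^2\}<\infty$. When $|q_k|\le1$, formulas (6.1) and (6.3) and the identity $e_k=\delta_kq_k+e_{k+1}$ imply
$$\|x_k-x(\mu_k)\|/\mu_k\le C(|q_k|+\eta_k+\rho^k).$$
This proves (2.2). □

## 7 Convergence along a wrong tangent

We prescribe the components of the iterates along $T$ by adding a forcing term to (1.1). A fixed point argument then makes this term vanish.

Assume the hypotheses of Theorem 2.6, and let $p=d+q$. Define the summable sequences
$$\chi_k=\mu_{k-1}/\sigma_k,\qquad\varepsilon_k=\sigma_{k-1}+\sigma_k+\chi_{k-2}+\chi_{k-1}+\chi_k .$$
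Note that $\mu_{k-1}\le\chi_k$ and $\mu_k^2\le\mu_{k-1}\mu_k=\chi_k\mu_{k+1}$.

We shall choose a small $\lambda>0$, then $\Lambda>0$, and then a large $K$. The set
$$\mathcal C=\{(\Delta_k)_{k\ge K}:\Delta_k\in T,\ |\Delta_k|\le\Lambda\varepsilon_k\}$$
is convex and compact in $\ell^1$. For $\Delta\in\mathcal C$ and $k\ge K-1$, let $p_k=p-\sum_{j>k}\Delta_j$. Start from
$$w_K=w^*+\mu_K\big(p_K,y'(0),z'(0)\big),\qquad E_K=\lambda P(p_{K-1}).$$
Define $w_{k+1}$ and $\phi_k\in T$ by
$$\begin{aligned}J(w_k,B_k)(w_{k+1}-w_k)+F(w_k)&=\mu_{k+1}\tilde e+(H\phi_k,0,0),\\ \Pi(x_{k+1}-x^*-\mu_{k+1}p_{k+1})&=0,\end{aligned}\tag{7.1}$$
and update $B_k$ by (1.3).

The square linear system (7.1) is uniformly nonsingular near $(w^*,H)$. Indeed, consider a solution $(\hat w,\hat\phi)$ of the homogeneous system at that point. The second and third blocks give $\hat x\in T$ and $\hat z_i=0$ for $i\notin\mathcal A$. The last equation gives $\hat x=0$. Applying $\Pi H^{-1}$ to the first block gives $\hat\phi=0$, and then $\hat w=0$ by Lemma 3.1.

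**Lemma 7.1** *Let $\lambda$ be small, and let $K$ be large in terms of $\lambda$ and $\Lambda$. Then the sequence (7.1) is well defined for all $\Delta\in\mathcal C$, and for $k\ge K$,*
$$w_k-w^*=O(\mu_{k-1}),\tag{7.2}$$
$$\xi_k=\mu_k\big(1/\zeta^*+O(\chi_{k-1})\big),\qquad x_k-x^*=\mu_k\big(p_k+O(\chi_{k-1})\big),\tag{7.3}$$
$$E_kp_{k-1}=O(\varepsilon_k),\qquad\|E_k-E_K\|\le C(1+\Lambda)\sum_{K\le j<k}\varepsilon_j,\tag{7.4}$$
$$\phi_k=-\mu_k\big(\Pi E_k\Delta_k+O(\varepsilon_k)\big).\tag{7.5}$$
*The constants do not depend on $k$, $K$, $\Delta$, $\lambda$ or $\Lambda$.*

*Proof.* Estimates (7.2)–(7.4) hold at $k=K$. Assume them at $k$. Whatever their constants, for $K$ large they imply $\|E_k\|\le2\sqrt n\,\lambda$ and
$$\|x_k-x^*\|+\|w_k-w^*\|^2+|\xi_k|\le C_0\mu_k,$$
where $C_0$ depends only on the problem and on $p$. We may also assume $|p_j-p|\le\frac12|p|$ for all $j$. By (3.3) and the nonsingularity of (7.1), we get $\|w_{k+1}-w^*\|\le C_1\mu_k$, where $C_1$ again depends only on the problem and on $p$. This is (7.2) at $k+1$.

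The forcing does not affect the second and third blocks. Hence (3.1) and (3.2) give
$$\xi_{k+1}=\mu_{k+1}/\zeta^*+O(\mu_{k-1}\mu_k),\qquad\nabla c(x^*)^\top(x_{k+1}-x^*)=O(\mu_k^2).$$
Thus $x_{k+1}-x^*-\mu_{k+1}p_{k+1}$ lies within $O(\chi_k\mu_{k+1})$ of $T$. It is orthogonal to $T$ by (7.1). This proves (7.3) at $k+1$, with constants determined by $C_0$ and $C_1$.

It follows that
$$s_k=-\mu_k\big(p_k+O(\sigma_k+\chi_{k-1})\big)\ne0 .$$
By (3.5), $E_{k+1}s_k=O(\mu_{k-1}|s_k|)$, and so $E_{k+1}p_k=O(\varepsilon_{k+1})$. The constant here depends only on those in (7.2) and (7.3). Since $p_k=p_{k-1}+\Delta_k$, we also have
$$E_ks_k=-\mu_k\big(E_k\Delta_k+O(\varepsilon_k)\big).\tag{7.6}$$
Then (3.5) gives $\|E_{k+1}-E_k\|\le C(\eta_k+\omega_k)\le C(1+\Lambda)\varepsilon_k$. This completes the induction.

The first block of (7.1) reads $\nabla_x\ell(w_{k+1})=r_k-B_ks_k+H\phi_k$. Apply $\Pi H^{-1}$. The left side becomes $O(\mu_{k+1})$ by (3.4) and (7.3). Therefore
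$$\phi_k=\Pi E_ks_k+O(\mu_{k+1}+\mu_{k-1}\mu_k),$$
and (7.5) follows from (7.6). □

*Proof of Theorem 2.6.* Since $p\notin T$, the operator $M=\lambda\Pi P(p)|_T$ is positive definite on $T$, with $\|M^{-1}\|\le C/\lambda$. Define
$$\Phi(\Delta)_k=\Delta_k+M^{-1}\phi_k/\mu_k .$$
By (7.4), $E_k$ tends to $\lambda P(p)$ as $K\to\infty$, uniformly in $k\ge K$ and $\Delta\in\mathcal C$. For $K$ large, (7.5) therefore gives
$$|\Phi(\Delta)_k|\le\tfrac12|\Delta_k|+C_2\varepsilon_k/\lambda,$$
with $C_2$ independent of $\Lambda$. Take $\Lambda=2C_2/\lambda$. Then $\Phi$ maps $\mathcal C$ into itself. Each $\phi_k$ depends continuously on $\Delta$, so $\Phi$ is continuous in $\ell^1$ by dominated convergence. Schauder's theorem provides a fixed point, at which $\phi_k=0$ for all $k\ge K$.

The corresponding sequence satisfies (1.1) with $w_k^+=w_{k+1}$. For $K$ large, (7.2) and (7.3) give $v_k>0$, $\xi_{k+1}\ge\frac12\sigma_k\xi_k$ and $\zeta_{k+1}\ge\frac12\zeta_k$. By (2.1), rule (1.2) selects $\alpha_k=1$. The sequence is thus generated by the method, and it converges to $w^*$.

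Since $p_k\to d+q$, (7.3) gives $x_k=x(\mu_k)+\mu_kq+o(\mu_k)$. Finally, $\|w_K-w^*\|+\|B_K-H\|=O(\mu_K+\lambda)$, which can be made smaller than $\delta$. □

For example, minimize $x_1+\frac12x_1^2+\frac12(x_2-1)^2$ over $x\ge0$. The central trajectory reaches $x^*=(0,1)$ with tangent $(1,1)$. With $\mu_{k+1}=\mu_k^{3/2}$, every vector $(1,s)$, $s\in\mathbb R$, is the limit of $(x_k-x^*)/\mu_k$ for some starting data arbitrarily close to $(w^*,H)$.

## 8 Conclusion

With exact Hessians, primal-dual iterates follow the central trajectory for barrier parameters of any order below two. With BFGS matrices, and within the classes of sequences considered here, primal path following is guaranteed along a subsequence exactly when $\sum\mu_{k+1}/\mu_k$ diverges. This threshold is the same for every problem satisfying Assumptions 2.1–2.4 with $T\ne\{0\}$.

Some questions remain. When $\sigma_k\to0$, estimate (2.2) allows a sparse set of exceptional iterations and says nothing about the multipliers of the active constraints. We do not know whether these restrictions can be removed. Theorem 2.6 concerns particular starting data, and the threshold for almost all data may be different.

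## A Appendix

We keep the notation of Section 5. Put $N_k=-t\cdot E_kt$ and, for $p\in d+T$,
$$S(p)=\frac{(t\cdot p)^2}{1+(t\cdot p)^2}.$$

**Lemma A.1** *Let $i_1\le i_2\le i_3$. Let $\bar p_1,\bar p_2,\bar p_3\in d+T$ satisfy $|\bar p_1|\le R$ and $|G\bar p_r|\le\varepsilon|\bar p_r|$, where $\varepsilon\le1$. With $S_r=S(\bar p_r)$,*
$$\big|(N_{i_2}-N_{i_1})(S_2-S_3)+(N_{i_3}-N_{i_2})(S_2-S_1)\big|\le C_R\,\mathcal E,$$
*where $C_R$ does not depend on $\varepsilon$ and*
$$\mathcal E=\sum_{i_1\le k<i_3}(\varepsilon\sigma_k+b_k)+\sum_{r=1}^3\frac{|E_{i_r}\bar p_r|}{|\bar p_r|}.$$

*Proof.* Let $\varphi_r=\arctan(t\cdot\bar p_r)$ and $n_r=\nu\cos\varphi_r+t\sin\varphi_r$. Then $S_r=\sin^2\varphi_r$ and $n_r=\bar p_r/|\bar p_r|+O(\varepsilon)$. By self-adjointness,
$$\bar p_r\cdot(E_{i_s}-E_{i_r})\bar p_s=O(\mathcal E|\bar p_r||\bar p_s|).$$
Lemma 5.4 with $p=\bar p_1$ gives $\varepsilon\|E_{i_s}-E_{i_r}\|=O(\mathcal E)$. Hence $n_r\cdot(E_{i_s}-E_{i_r})n_s=O(\mathcal E)$.

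By (5.5), the compression of $E_{i_s}-E_{i_r}$ to the plane spanned by $\nu$ and $t$ has trace $O(\mathcal E)$. The points $Z_r=(N_{i_r},\ \nu\cdot E_{i_r}t)\in\mathbb R^2$ therefore satisfy
$$(Z_s-Z_r)\cdot\big(\cos(\varphi_r+\varphi_s),\ \sin(\varphi_r+\varphi_s)\big)=O(\mathcal E).$$
The pairs $(1,2)$ and $(2,3)$ give numbers $\lambda_1,\lambda_2$ such that
$$Z_{r+1}-Z_r=\lambda_r\big(\sin(\varphi_r+\varphi_{r+1}),\ -\cos(\varphi_r+\varphi_{r+1})\big)+O(\mathcal E).$$
The pair $(1,3)$ then gives
$$\lambda_1\sin(\varphi_2-\varphi_3)+\lambda_2\sin(\varphi_2-\varphi_1)=O(\mathcal E).$$
Multiply by $\sin(\varphi_1+\varphi_2)\sin(\varphi_2+\varphi_3)$ and use $\sin(\varphi+\varphi')\sin(\varphi-\varphi')=\sin^2\varphi-\sin^2\varphi'$. □

*Proof of Lemma 5.5.* Let $R^2=2(1+4a_+^2)$, and let $\varepsilon>0$ be small, with $R\varepsilon\le a_-/2$. No constant below depends on $\varepsilon$. Call $k$ *good* if $\theta_k\le\varepsilon$. The other indices form a negligible set by Lemma 5.3. If $k$ is good and $|a_k|\le2a_+$, then $|p_k|\le R$.

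Let $\mathcal G$ be a set of good indices with negligible complement. Put $\beta_k=b_k$ if $k-1$ and $k$ both belong to $\mathcal G$, and $\beta_k=b_k+\sigma_k$ otherwise. As $\{\sigma_k\}$ is nonincreasing, $\{\beta_k\}$ is summable.

By (5.3) and (5.4),
$$N_{k+1}-N_k=2\sigma_k\frac{a_k(a_k-\kappa)}{|p_k|^2}+O(\sigma_k\theta_k+b_k).$$
On $\Omega=(-\infty,-a_-/2]\cup[\kappa+\frac12,\infty)$, the function $a(a-\kappa)/(1+a^2)$ has a positive lower bound. For small $\varepsilon$ there is thus $c_0>0$ such that
$$N_{k+1}-N_k\ge c_0\sigma_k-C\beta_k\tag{A.1}$$
whenever $a_k\in\Omega$ or $\beta_k\ge\sigma_k$. If (A.1) holds for all large $k$, then $\sum\sigma_k<\infty$ and there is nothing to prove. We exclude this case.

*Step 1: a bound for one excursion.* Let $i<l<j$, with $l$ good, and suppose that (A.1) holds for $i<k\le j$. Put $\Sigma=\sum_{i\le k\le j}\beta_k$. Let $a$ be one of $a_-,a_+$, and suppose that $|a_l|>2a$. Suppose also that there are $p',p''\in d+T$, of norm at most $R$, such that
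$$|t\cdot p'|,\ |t\cdot p''|\le a,\qquad|Gp'|,\ |Gp''|\le R\varepsilon,\qquad|E_{i+1}p'|+|E_{j+1}p''|\le C\Sigma .$$
Apply Lemma A.1 to the times $i+1,l+1,j+1$ and the vectors $p',p_l,p''$, with $R\varepsilon$ in place of $\varepsilon$. Both differences of values of $S$ lie in $[c_1,1]$, where $c_1>0$ depends only on $\kappa$. Together with (A.1), this gives
$$c_0c_1\sum_{i<k\le j}\sigma_k\le C\varepsilon\sum_{i<k\le j}\sigma_k+C\Sigma .$$
We fix $\varepsilon$ so small that this implies
$$\sum_{i<k\le j}\sigma_k\le C\Sigma .\tag{A.2}$$

*Step 2: the set $\{k:|a_k|>2a_+\}$ is negligible.* Take for $\mathcal G$ all good indices, and let $\mathcal K=\{k\in\mathcal G:|a_k|\le a_+\}$. Inequality (A.1) holds outside $\mathcal K$, so $\mathcal K$ is infinite. Let $i<j$ be consecutive elements of $\mathcal K$ that enclose a good $l$ with $|a_l|>2a_+$.

We check (A.1) at $j$. If $j-1\notin\mathcal G$, then $\beta_j\ge\sigma_j$. Otherwise $|a_{j-1}|>a_+$ and $|a_j-a_{j-1}|\le\varepsilon|p_{j-1}|\le2R\varepsilon$, so $a_j\in\Omega$.

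Step 1 now applies with $a=a_+$, $p'=p_i$ and $p''=p_j$. In the sum of (A.2) over all such pairs, each $\beta_k$ occurs at most twice. This proves the claim.

*Step 3: the set $\{k:a_k<-2a_-\}$ is negligible.* By Step 2, we may now take for $\mathcal G$ the good indices with $|a_k|\le2a_+$. Let $\mathcal K=\{k\in\mathcal G:a_k\ge-a_-\}$. Again (A.1) holds outside $\mathcal K$, and $\mathcal K$ is infinite. Let $i<j$ be consecutive elements of $\mathcal K$ that enclose some $l\in\mathcal G$ with $a_l<-2a_-$. Let $i'$ and $j'$ be the first and last elements of $\mathcal G$ strictly between $i$ and $j$. Then $a_{i'},a_{j'}<-a_-$.

If $i'=i+1$, then $a_i\in[-a_-,-a_-/2]$, and we take $p'=p_i$. Otherwise $\beta_k\ge\sigma_k$ for $i<k\le i'$, and Lemma 5.4 with $p=p_i$ gives $\|E_{i'+1}-E_{i+1}\|\le C\Sigma$. By (5.3), both $E_{i+1}p_i$ and $E_{i+1}p_{i'}$ are then $O(\Sigma)$. We take for $p'$ the point of the segment $[p_i,p_{i'}]$ with $t\cdot p'=-a_-$.

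If $j=j'+1$, then $a_j\in[-a_-,-a_-/2]\subset\Omega$, and we take $p''=p_j$. Otherwise $\beta_k\ge\sigma_k$ for $j'<k\le j$, and Lemma 5.4 with $p=p_{j'}$ gives $\|E_{j+1}-E_{j'+1}\|\le C\Sigma$. We take for $p''$ the point of $[p_{j'},p_j]$ with $t\cdot p''=-a_-$. In both cases (A.1) holds at $j$.

Step 1 applies with $a=a_-$. Summing (A.2) over all such pairs completes the proof. □

## References

[1] P. Armand and J. Benoist, *A local convergence property of primal-dual methods for nonlinear programming*, Rapport de recherche 2006-05, XLIM, Université de Limoges, 2006.

[2] P. Armand and J. Benoist, *A local convergence property of primal-dual methods for nonlinear programming*, Math. Program., 115 (2008), pp. 199–222.

[3] P. Armand, J. Benoist, and J.-P. Dussault, *Local path-following property of inexact interior methods in nonlinear programming*, Comput. Optim. Appl., 52 (2012), pp. 209–238.

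[4] P. Armand, J. Ch. Gilbert, and S. Jan-Jégou, *A feasible BFGS interior point algorithm for solving convex minimization problems*, SIAM J. Optim., 11 (2000), pp. 199–222.

[5] C. G. Broyden, J. E. Dennis, and J. J. Moré, *On the local and superlinear convergence of quasi-Newton methods*, J. Inst. Math. Appl., 12 (1973), pp. 223–245.

[6] J. E. Dennis and J. J. Moré, *A characterization of superlinear convergence and its application to quasi-Newton methods*, Math. Comp., 28 (1974), pp. 549–560.

[7] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.

[8] B. Liu, C. Li, and Z. Wen, *The minimum Q-order of BFGS with exact line search is one*, arXiv:2609.00596, 2026.

[9] H. J. Martinez, Z. Parada, and R. A. Tapia, *On the characterization of Q-superlinear convergence of quasi-Newton interior-point methods for nonlinear programming*, Bol. Soc. Mat. Mexicana (3), 1 (1995), pp. 137–148.

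[10] A. Rodomanov and Yu. Nesterov, *Rates of superlinear convergence for classical quasi-Newton methods*, Math. Program., 194 (2022), pp. 159–190.

[11] H. Yabe and H. Yamashita, *Q-superlinear convergence of primal-dual interior point quasi-Newton methods for constrained optimization*, J. Oper. Res. Soc. Japan, 40 (1997), pp. 415–436.

[12] H. Yamashita and H. Yabe, *Superlinear and quadratic convergence of some primal-dual interior point methods for constrained optimization*, Math. Program., 75 (1996), pp. 377–397.

[13] Y. Yuan, *On the least Q-order of convergence of variable metric algorithms*, IMA J. Numer. Anal., 4 (1984), pp. 233–239.
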